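# Attaining the Full-Likelihood Bound in Sure Independence Screening with Incomplete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** When covariates are incomplete, the likelihood of all $d$ covariates is more informative for screening than the likelihood of each covariate and the response alone, but it has too many parameters to be fitted. We determine when its precision can nevertheless be attained. The data are normal, the covariates have bounded variances, and the eigenvalues of their covariance are bounded away from zero. Covariates go missing independently given the response, with unknown observation probabilities bounded away from zero. First, a number of auxiliary covariates that does not depend on $d$ approximates the full-likelihood information bound under every such mechanism if and only if the complete-data regressions among the covariates can be uniformly approximated with boundedly many terms. Under this condition a convex two-stage rule attains the exact screening boundary whenever $\log d=o(n)$. Second, for well-conditioned precision matrices with row sparsity $s$ in the capped-$\ell_1$ sense, $d\ge n^3$ and $\log d=o(n)$, the boundary is attainable if and only if $s^2\log d=o(n)$. This threshold also holds under exact sparsity when the false positive level is at least $n^{-k}$ and $d\ge n^{2k+5}$ is polynomial in $n$.

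**Keywords** auxiliary variables · information bound · missing at random · nonmonotone missingness · ultrahigh dimensionality

## 1 Introduction

Gene expression studies record thousands of correlated covariates on few subjects, and most of these covariates may have missing values. A common first step in the analysis is Sure Independence Screening [10], which retains the covariates that are marginally correlated with the response. Zambom and Matthews [22] adapted it to covariates missing at random through the bivariate maximum likelihood estimator of [1]. They pointed out that the joint likelihood of all covariates would be more accurate but is intractable. They therefore proposed a two-stage method that fits a likelihood to a few auxiliary covariates chosen by pre-screening. They left open how many are needed, and whether any feasible method can match the full likelihood.

The choice of auxiliary variables is an old question in missing data analysis [8, 11]. It matters especially in screening, where the variance of the screening statistic determines the exponent of the number of irrelevant covariates retained.

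In fixed dimension, efficiency with nonmonotone missing data is studied in [3, 16, 20]. The general theory in [3, 16] relies on complete cases, and in our setting there are typically none. In high dimension, rates of convergence are known for covariance estimation [6] and sparse regression [12, 15, 19], and [7] uses a known sparse graph to compute imputations. High-dimensional auxiliary variables are used for imputation and bias correction in [13]. When the auxiliary variables are complete, one sparse regression suffices, and a mean can be estimated efficiently under $s\log d=o(n)$ [23]. To our knowledge, it was not known when the full-likelihood bound is attainable for $d\gg n$ if the auxiliary covariates are themselves incomplete.

In this paper we answer this question in the normal model of [22], with covariates missing independently given the response. We characterize the covariance structures for which boundedly many auxiliary covariates suffice, and we give a convex rule that is efficient for all of them. We then show that, as the sparsity grows, efficiency has a threshold at $s^2\log d\asymp n$. The reason is that a missing neighbor must be recovered from its own neighbors, so weak dependence far from the target covariate becomes relevant.

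The remainder of the paper is organized as follows. Section 2 states the results, Section 3 gives an example, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Sure Independence Screening

Let the response $Y$ and the covariates $X=(X_1,\dots,X_d)^T$ be jointly normal, with $Y$ standardized. Then
$$X=\mu+bY+Z,\qquad Y\sim N(0,1),\qquad Z\sim N_d(0,\Gamma)\ \text{independent of } Y .$$
The correlation of $X_j$ and $Y$ is $\rho_j=b_j/(b_j^2+\Gamma_{jj})^{1/2}$, so screening on $\rho_j$ amounts to detecting $b_j\neq0$. Write $\Omega=\Gamma^{-1}$. We observe $n$ independent copies of $(Y,O,X_O)$, where $O\subseteq\{1,\dots,d\}$ indexes the observed covariates.

Fix $p\in(0,1)$ and $K>1$. Throughout, assume the following conditions:

(C1) given $(Y,Z)$, the events $\{k\in O\}$ are independent, with unknown probabilities $\pi_k(Y)\ge p$;

(C2) $\max_k\Gamma_{kk}\le K$ and $\lambda_{\min}(\Gamma)\ge1/K$.

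No smoothness of the $\pi_k$ is required. Limits are taken as $n\to\infty$ with $d\ge n$ and $\log d=o(n)$.

### 2.1 The information bound when data is missing

For a set $S$, let $Q_S$ be $(\Gamma_{SS})^{-1}$, padded with zeros where needed, and let $u=(1,Y)^T$. The likelihood of the covariates in a set $B\ni j$ has information
$$\mathcal I_B=E\,[\,uu^T\otimes Q_{O\cap B}\,]$$
for $(\mu_B,b_B)$. Let $V_j(B)$ be the diagonal entry of $\mathcal I_B^{-1}$ that corresponds to $b_j$. This is the Cramér–Rao bound whether or not $\Gamma$ is known, because the scores for $(\mu,b)$ and $\Gamma$ are orthogonal. It decreases as $B$ grows.

The bivariate likelihood has bound $V_j(\{j\})$, and the full likelihood has bound $V_j=V_j(\{1,\dots,d\})$. We have $\Gamma_{jj}\le V_j\le V_j(\{j\})\le\Gamma_{jj}/p$.

A screening rule $\hat{\mathcal A}$ has *level* $\alpha$ over a class of distributions if $P(j\in\hat{\mathcal A})\le\alpha$ whenever $b_j=0$. It then retains at most $\alpha d$ uncorrelated covariates on average. We take $\alpha\to0$ with $\alpha\ge1/d$, and put
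$$L=\log(1/\alpha),\qquad \tau_j=(2V_jL/n)^{1/2}.$$

**Theorem 2.1** *Suppose that a rule, which may use $\Gamma$ and the $\pi_k$, satisfies $P(j\in\hat{\mathcal A})\le\alpha$ at $\mu=b=0$. For every $\varepsilon\in(0,1)$ there is $(\mu,b)$ with $b_j=(1-\varepsilon)\tau_j$ under which $P(j\in\hat{\mathcal A})\to0$.*

This is the usual likelihood ratio benchmark. We call a rule *efficient* over a class if it has level $\alpha$ for large $n$ and, for every $\varepsilon>0$, $P(j\notin\hat{\mathcal A})\to0$ uniformly over the class and over all $j$ with $|b_j|\ge(1+\varepsilon)\tau_j$.

### 2.2 The number of auxiliary covariates

Consider the following condition, in which $\kappa$ is a fixed finite function:

(C3) for every $k$ and $\varepsilon>0$ there is a set $N\not\ni k$ with $|N|\le\kappa(\varepsilon)$ and $\operatorname{Var}(Z_k\mid Z_N)\le\operatorname{Var}(Z_k\mid Z_{-k})+\varepsilon$.

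Condition C3 concerns complete data only. It holds whenever the rows of $\Omega$ have $\ell_1$ norm at most $M$. Indeed, sampling regressors in proportion to the absolute values of their coefficients (Maurey's argument) gives $\kappa(\varepsilon)=\lceil M^2K^3/\varepsilon\rceil$.

In the linear model with covariate covariance $\Sigma$, coefficients $\beta$ and noise variance $\sigma_\epsilon^2$, we have $\Omega=\Sigma^{-1}+\beta\beta^T/\sigma_\epsilon^2$. Hence C2 and C3 cover all three covariance structures simulated in [22]. This includes constant correlation, where the largest eigenvalue is of order $d$.

**Theorem 2.2** *Under C1–C3, for every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,p,K,\kappa)$ with the following property. For each $j$ there is a set $B_j\ni j$, depending on $\Gamma$ but not on the missingness mechanism, such that*
$$|B_j|\le\eta\qquad\text{and}\qquad V_j(B_j)\le V_j+\varepsilon .$$
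*Conversely, suppose that a family of matrices satisfying C2 has this property, for all mechanisms in C1, with a common function $\eta(\varepsilon)$. Then the family satisfies C3 with a common $\kappa$.*

Thus boundedly many auxiliary covariates suffice under every mechanism exactly when they suffice with complete auxiliary covariates. The observation probability $p$ can be arbitrarily small, so the missing covariates may form large connected clusters in the conditional independence graph.

### 2.3 Efficient Two-Stage Screening

To let the sparsity grow, we use the capped-$\ell_1$ class of [14]. With $\lambda=(\log d/n)^{1/2}$ and $s\ge1$, consider the condition

(C4) $\lambda_{\max}(\Gamma)\le K$ and $\max_k\sum_l\min\{1,|\Omega_{kl}|/\lambda\}\le s$.

The sparsity requirement holds if each row of $\Omega$ has at most $s$ nonzero entries.

The proposed rule has two versions, for C3 and C4. Set $s=1$ in the first, and let
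$$\gamma=(s^2\log d/n)^{1/4},\qquad n_0=\lceil\gamma n\rceil,\qquad \ell=\gamma^{4/3}/s .$$

1. For each pair $k,l$, take the $n_{kl}$ rows among the first $n_0$ in which both covariates are observed. Regress both covariates on $(1,Y)$, and let $\hat\Gamma_{kl}$ be the inner product of the residual vectors divided by $n_{kl}-2$.

2. Define a convex function $U$ on $\mathbb R^d$.

   (a) Under C3, let $\tilde\Gamma$ be a positive semidefinite matrix nearest to $\hat\Gamma$ in maximum norm. Put $U(w)=w^T\tilde\Gamma w+\ell\|w\|_1^2$.

   (b) Under C4, let $\omega_k$ minimize $\|\omega\|_1$ subject to $\|\hat\Gamma\omega-e_k\|_\infty\le\ell$. Let $\hat\Omega$ be a symmetric matrix nearest to $(\omega_1,\dots,\omega_d)$ in the maximum column sum norm. Put $U(w)=(1+\gamma)w^T\hat\Omega^{-1}w$.

3. For each $j$, choose vectors $w_i$ supported on $O_i$, for $i>n_0$, to minimize $\sum_iU(w_i)$ subject to $\sum_iw_i=0$ and $\sum_iY_iw_i=e_j$. Call the minimum $\hat\sigma_j^2$, and put $\hat b_j=\sum_iw_i^TX_i$.

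4. Retain $j$ if $|\hat b_j|\ge\hat\sigma_j\sqrt{2L}$.

Discard $j$ if a required quantity is undefined or $\hat\Omega$ is not positive definite. All optimizations are convex programs of size polynomial in $n$ and $d$. Version (a) uses none of $p$, $K$, $\kappa$ or $\eta$. The projection in 2(a) comes from [9], and the estimator in 2(b) comes from [4, 21]. Step 3 is a form of balancing, as in [2].

**Theorem 2.3** *Assume C1 and C2. Assume also either C3 for version (a), or C4 and $s^2\log d=o(n)$ for version (b). Then the rule is efficient. Moreover, for each $\varepsilon>0$ and all large $n$, every set $\mathcal A\subseteq\{j:|b_j|\ge(1+\varepsilon)\tau_j\}$ satisfies*
$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-|\mathcal A|\,\alpha^{\varepsilon^2/2}-d^{-2}.$$

Taking $\alpha=1/d$ and $\varepsilon=2$ gives the sure screening property for all correlations of larger order than $(\log d/n)^{1/2}$, with at most one false positive on average.

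### 2.4 The limits of efficient screening

The next theorem shows that the sparsity condition in Theorem 2.3 cannot be weakened. It holds even if each covariate is known to be observed with probability $p$, completely at random.

**Theorem 2.4** *Consider any rule of level $\alpha$ over the class defined by C1, C2 and C4, and let $d\ge n^3$.*

*(a) If $\liminf s^2\log d/n>0$, there are $c>0$ and distributions in the class for which $b_1\ge(1+c)\tau_1$ but $P(1\in\hat{\mathcal A})\to0$.*

*(b) If $K\ge16/p^3$ and $s\ge8/(p\lambda)$, there are distributions in the class for which $\Gamma_{11}=1$, $V_1\le4$ and $b_1^2\ge L/(2pn)$ for large $n$, but $P(1\in\hat{\mathcal A})\to0$.*

*(c) Restrict the class to matrices $\Omega$ with at most $s$ nonzero entries per row. The conclusion of (a) holds for every rule of level $\alpha$ over this smaller class if $\liminf s^2\log n/n>0$, $\alpha\ge n^{-k}$ and $d\ge n^{2k+5}$ for a fixed $k>0$.*

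Passing to subsequences, Theorems 2.3 and 2.4(a) show that **an efficient rule exists over this class if and only if $s^2\log d=o(n)$**. Part (c) gives the same equivalence under exact sparsity when its conditions on $\alpha$ and $d$ hold and $\log d=O(\log n)$.

Part (b) shows that the loss can have the largest possible order. The full likelihood is within a factor 4 of the complete-data variance. Yet every rule incurs a variance of at least $1/(4p)$, a quarter of that of the bivariate likelihood.

The quantity $s^2\log d/n$ also governs the estimation of $\Omega$ in operator norm [5]. That result does not imply ours, since a procedure could be efficient for $b_1$ without estimating $\Omega$ in that norm.

Below the threshold, efficiency can require more auxiliary covariates than there are observations.

**Proposition 2.5** *For each integer $h\ge1$ there is $c_h>0$ with the following property. For all large $s$ and $d\ge2s^h$, there is $\Gamma$ with eigenvalues in $[1/K,K]$ and at most $s$ nonzero entries in each row of $\Omega$ such that, when $\pi_k\equiv p$ for all $k$,*
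$$V_1(B)\ge(1+c_h)V_1\qquad\text{for all } B\ni1 \text{ with } |B|\le(s-2)^h/2 .$$

For example, let $s\asymp n^a$ with $0<a<1/2$, and let $\log d\asymp(\log n)^2$. Then version (b) is efficient, while for some matrices in the class no likelihood on $n$ or fewer covariates reaches the bound.

## 3 An Example

Let $\Gamma$ have unit diagonal and constant correlation $0.6$, and let $\pi_k\equiv1/2$. For this type of structure, [22] found no benefit from their two-stage method over bivariate maximum likelihood.

Given $k$ other covariates, the conditional variance of $Z_j$ is $0.4+0.24/(0.4+0.6k)$. Lemma 5.3 below gives $V_j(\{j\})=2$ and $V_j\to1.4$. It also gives $V_j(B)<1.48$ for any ten auxiliary covariates.

A signal that is just detectable by version (a) at level $1/d$ therefore corresponds to level $d^{-0.7+o(1)}$ for the bivariate likelihood. When most covariates are uncorrelated with the response, this is the difference between at most one expected false positive and $d^{0.3+o(1)}$ of them.

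## 4 Discussion

We have identified three regimes for sparse precision matrices. With bounded sparsity, a few well-chosen auxiliary covariates carry almost all the information. With polynomially growing sparsity below the threshold, no small set need suffice, but the bound is still attainable. Beyond the threshold it is not attainable uniformly over the class.

The results assume normality and missingness that is independent across covariates given the response. Our bound on $\eta$ is not sharp and can be very large. For graphs of degree $\Delta$, the proof gives $(1+\Delta)^{C/\varepsilon^2}$. Under exact sparsity with superpolynomial $d$, a gap remains between Theorems 2.3 and 2.4(c).

## 5 Appendix

Constants $C$ depend only on $p$ and $K$. We regard linear combinations of the $Z_k$ as a Hilbert space with $\|h\|^2=\operatorname{Var}h$, holding $(Y,O)$ fixed. We write $P_S$ for the projection onto the span of $\{Z_k:k\in S\}$. With $\theta=(\mu_B,b_B)$ viewed as a $|B|\times2$ matrix,
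$$V_j(B)=\max_\theta\{2b_j-E\,(\theta u)^TQ_{O\cap B}\,\theta u\}.\tag{1}$$

We use three standard inequalities.

- *Hanson–Wright* [17]. For a standard normal vector $z$, $P(|z^TMz-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|_F^2,\,t/\|M\|)\}$.
- *Matrix Chernoff* [18]. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, whose mean is at least $\nu I$. The sum is at least $(1-x)\nu I$ except with probability $me^{-x^2\nu/(2R)}$.
- *Matrix Bernstein* [18]. Consider independent centered $m\times m$ matrices $S_l$ of norm at most $R$, with $\|\sum ES_lS_l^T\|$ and $\|\sum ES_l^TS_l\|$ at most $\nu$. Then $P(\|\sum S_l\|\ge t)\le2m\exp\{-t^2/(2\nu+2Rt/3)\}$.

**Lemma 5.1** *If $w=w(Y,O)$ is supported on $O\cap B$ and $E\,wu^T=A$, then $\operatorname{vec}(A)^T\mathcal I_B^{-1}\operatorname{vec}(A)\le E\,w^T\Gamma w$. Moreover,*
$$0\preceq\mathcal I_B^{-1}-I_2\otimes\Gamma_{BB}\preceq(K/p)I,\qquad\text{so that}\qquad\mathcal I_B\succeq C^{-1}I_2\otimes Q_B .$$

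*Proof* We have $2w^Tx-x^TQ_{O\cap B}x\le w^T\Gamma w$ for every $x$. Put $x=\theta u$, take expectations and maximize over $\theta$. This proves the first claim.

For any $A$, the weights $w_k=1\{k\in O\}(Au)_k/\pi_k(Y)$ satisfy $E\,wu^T=A$. By independence,
$$E\,w^T\Gamma w\le\operatorname{tr}(A^T\Gamma_{BB}A)+(K/p)\|A\|_F^2 .$$
This gives the upper bound. The lower bound follows from $Q_{O\cap B}\preceq Q_B$. ∎

**Lemma 5.2** *Let $S\subseteq B$ contain each element of $B$ independently, with probability at least $p$. For $h$ in the span of $Z_B$,*
$$E\,\|\operatorname{Cov}(Z_B,(I-P_S)h)\|^2\le K^3\|h\|^2/p .$$

*Proof* Let $D(S)=\|(I-P_S)h\|^2$ and $\Delta_l=D(S\setminus\{l\})-D(S\cup\{l\})$. The $l$-th covariance vanishes for $l\in S$. For $l\notin S$, its square equals $\Delta_l\operatorname{Var}(Z_l\mid Z_S)\le K\Delta_l$.

Since $\Delta_l$ is independent of $1\{l\in S\}$,
$$E\sum_{l\notin S}\Delta_l\le p^{-1}E\sum_{l\in S}\Delta_l .$$
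Write $P_Sh=c^TZ$. Deleting the $l$-th term of this predictor shows that $\Delta_l\le Kc_l^2$ for $l\in S$. Finally, $\|c\|^2\le K\|h\|^2$ by C2. ∎

**Lemma 5.3** *Suppose that the $\pi_k$ are constants and $\pi_j=p$. With $D=\operatorname{Var}(Z_j\mid Z_{O\cap B\setminus\{j\}})$,*
$$\Gamma_{jj}+\frac{1-p}{p\,E(1/D)}\le V_j(B)\le\Gamma_{jj}+\frac{1-p}{p}\,ED .$$

*Proof* Let $\hat Z_j=P_{O\cap B\setminus\{j\}}Z_j$. For the upper bound, apply Lemma 5.1 to the augmented inverse probability weights [16] defined by
$$w^TZ=Y\{\hat Z_j+1\{j\in O\}(Z_j-\hat Z_j)/p\}.$$

For the lower bound, take $\mu=0$ and $b=\Gamma_{Bj}+xe_j$ in (1). Then $b^TQ_{O\cap B}b$ equals $\Gamma_{jj}+2x+x^2/D$ if $j\in O$, and $\Gamma_{jj}-D$ otherwise. Maximizing over $x$ gives
$$V_j(B)\ge\Gamma_{jj}+(1-p)ED+\frac{(1-p)^2}{p\,E(1/D)} .$$
Now use $ED\ge1/E(1/D)$. ∎

### Proof of Theorem 2.1

*Proof* Let $\theta^*$ maximize (1) for the full set of covariates, and put $\theta=(1-\varepsilon)\tau_j\theta^*/V_j$. Then $b_j=(1-\varepsilon)\tau_j$.

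Under $\theta$, and given all $(Y_i,O_i)$, the log likelihood ratio of $\theta$ against $0$ is $N(\Xi/2,\Xi)$, where
$$\Xi=\sum_i(\theta u_i)^TQ_{O_i}\theta u_i,\qquad E\,\Xi=2(1-\varepsilon)^2L .$$
By Lemma 5.1 each summand is at most $C\|u_i\|^2L/n$, so $\operatorname{Var}\Xi\le CL^2/n$. The log likelihood ratio divided by $L$ thus tends in probability to $(1-\varepsilon)^2$. Consequently,
$$P_\theta(j\in\hat{\mathcal A})\le e^{(1-\varepsilon)L}P_0(j\in\hat{\mathcal A})+o(1),\tag{2}$$
and the right side tends to zero. ∎

Inequality (2) remains valid, for the same $\theta$, uniformly over covariances between $(1-o(1))\Gamma$ and $(1+o(1))\Gamma$. Such a change multiplies $\Xi$ by $1+o(1)$.

### Proof of Theorem 2.2

*Proof* We truncate the least favorable direction of a large set $B$ at a shell where it has little mass, in the manner of the cutoff arguments used for elliptic equations.

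*Step 1: nested sets.* Let $\xi=\Omega Z$, so that $\operatorname{Cov}(\xi,Z)=I$. For $l\in S$ we have $P_S\xi_l=(Q_SZ)_l$, and hence
$$\|(I-P_S)\xi_l\|^2=\frac1{\operatorname{Var}(Z_l\mid Z_{-l})}-\frac1{\operatorname{Var}(Z_l\mid Z_{S\setminus\{l\}})}.$$
Both conditional variances are at least $1/K$.

Fix $\delta>0$ and an integer $T$. Start from $S_0=\{j\}$ and $\eta_0=1$. Obtain $S_{i+1}$ from $S_i$ by adding, for each $l\in S_i$, the set in C3 with accuracy $\delta^2/(K^2\eta_i)$. Then
$$|S_{i+1}|\le\eta_{i+1}:=\eta_i\{1+\kappa(\delta^2/(K^2\eta_i))\}.$$
By the Cauchy–Schwarz inequality,
$$\|(I-P_{S_{i+1}})x^T\xi\|\le\delta\|x\|\qquad\text{for all } x \text{ supported on } S_i.\tag{3}$$
Take $B=S_T$.

*Step 2: a variational formula.* The quantity $x^TQ_{O\cap B}x$ is the minimum of $\phi^TQ_B\phi$ over vectors $\phi\in\mathbb R^B$ that agree with $x$ on $O\cap B$. The minimizer is $\phi=\Gamma_{BB}Q_{O\cap B}x$. Use this in (1) with $x=\theta u$, and substitute $\theta=(0,\Gamma_{Bj})+\nu$ and $\phi=Y\Gamma_{Bj}+f$. We obtain
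$$V_j(B)=\Gamma_{jj}+\max_{\nu,f}\{2\Lambda(\nu,f)-E\,f^TQ_Bf\},\qquad\Lambda(\nu,f)=\nu_{j2}-E\,Yf_j .\tag{4}$$
The maximum is over matrices $\nu$ and square integrable vectors $f=f(Y,O)$ that agree with $\nu u$ on $O\cap B$. These pairs form a linear space, and it is closed under setting any fixed set of coordinates to zero.

Let $(\nu,f)$ be the maximizer. Stationarity gives
$$\Lambda(\nu',f')=E\,f'^TQ_Bf\qquad\text{for every admissible }(\nu',f').\tag{5}$$
In particular, $V_j(B)=\Gamma_{jj}+\Lambda(\nu,f)$.

*Step 3: a dimension-free bound on $f$.* The maximizer in (1) is the column of $\mathcal I_B^{-1}$ corresponding to $b_j$. Lemma 5.1 therefore gives $\|\nu\|_F\le K/p$. Put
$$h=(\theta u)^TQ_BZ=YZ_j+(\nu u)^TQ_BZ ,$$
so that $E\|h\|^2\le C$. Since $\phi=\operatorname{Cov}(Z_B,P_{O\cap B}h)$ and $\operatorname{Cov}(Z_B,h)=\theta u$,
$$f=\nu u-\operatorname{Cov}(Z_B,(I-P_{O\cap B})h).$$
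Lemma 5.2, applied conditionally on $Y$, yields $E\|f\|^2\le C_0$, where $C_0$ depends only on $p$ and $K$.

*Step 4: truncation.* Let $(\nu^i,f^i)$ be the restriction of $(\nu,f)$ to $S_i$. The shells $S_{i+1}\setminus S_i$ are disjoint, so some $i<T$ has $E\|f^{i+1}-f^i\|^2\le C_0/T$.

Extended by zeros, $(\nu^i,f^i)$ is admissible in (4) for the full set of covariates. Also $\Lambda(\nu^i,f^i)=\Lambda(\nu,f)$, because $j\in S_i$. By (4) and (5),
$$\begin{aligned}V_j(B)-V_j&\le E\{(f^i)^T\Omega f^i-(f^i)^TQ_Bf\}\\&=E\{(f^i)^T(\Omega-Q_B)f^i-(f^i)^TQ_B(f^{i+1}-f^i)-(f^i)^TQ_B(f-f^{i+1})\}.\end{aligned}$$

The first term equals $\|(I-P_B)(f^i)^T\xi\|^2$, which is at most $\delta^2\|f\|^2$ by (3). The second has absolute value at most $K\|f\|\,\|f^{i+1}-f^i\|$.

Up to sign, the third term is the covariance of $P_B(f^i)^T\xi$ and $(f-f^{i+1})^TQ_BZ$. The latter variable is orthogonal to $Z_{S_{i+1}}$ and has norm at most $\sqrt K\|f\|$. By (3), the covariance has absolute value at most $\delta\sqrt K\|f\|^2$. Therefore
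$$V_j(B)-V_j\le C_0(\delta^2+K/\sqrt T+\delta\sqrt K).$$
Choose $\delta$ and $T$ to make the right side at most $\varepsilon$, and take $\eta=\eta_T$.

*Step 5: the converse.* Take $\pi_j\equiv p$ and $\pi_k\equiv1$ for $k\ne j$. The bounds in Lemma 5.3 then coincide, giving
$$V_j(B)-V_j=\frac{1-p}p\{\operatorname{Var}(Z_j\mid Z_{B\setminus\{j\}})-\operatorname{Var}(Z_j\mid Z_{-j})\}.$$
Thus C3 holds with $\kappa(\varepsilon)=\eta(\varepsilon(1-p)/p)$. ∎

### Proof of Theorem 2.3

*Proof* The tuning parameters satisfy $\gamma\to0$, $s\ell=o(\gamma)$, $\ell\ge\lambda$ and $(\log d/n_0)^{1/2}=o(\ell)$.

*Step 1: the pairwise estimates.* Except with probability $d^2e^{-p^2n_0/8}$, all $n_{kl}$ are at least $p^2n_0/2$. Condition on all $(Y_i,O_i)$, which leaves the $Z_i$ independent $N_d(0,\Gamma)$.

Let $H_{kl}$ be the residual projection in step 1 of the rule, padded with zeros. It has rank $n_{kl}-2$ and removes the mean, so $\hat\Gamma_{kl}$ is unbiased. For a fixed vector $c$, the sum $\sum_lc_l\hat\Gamma_{kl}$ is a quadratic form in the stacked $Z_i$, with matrix
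$$\sum_l\frac{c_l}{n_{kl}-2}\,e_ke_l^T\otimes H_{kl}.$$
This matrix has operator norm at most $C\|c\|/n_0$ and squared Frobenius norm at most $C\|c\|^2/n_0$.

Apply the Hanson–Wright inequality with $c=e_l$. Only two covariates are then involved, so C2 suffices. Under C4, apply it also with $c$ equal to each column of $\Omega$. With probability at least $1-d^{-3}$,
$$\|\hat\Gamma-\Gamma\|_{\max}\le\ell/2,\qquad\text{and under C4 also}\qquad\|(\hat\Gamma-\Gamma)\Omega\|_{\max}\le\ell .\tag{6}$$

*Step 2: comparison of $U$ and $\Gamma$.* Fix $x>0$. In version (a), take $B=B_j$ from Theorem 2.2, with $V_j(B)\le(1+x)V_j$. In version (b), take $B=\{1,\dots,d\}$. We claim that on (6), for large $n$,
$$U(w)\ge w^T\Gamma w\ \text{ for all } w,\qquad U(w)\le(1+x)w^T\Gamma w\ \text{ for } w\text{ supported on } B.\tag{7}$$

In version (a), $\|\tilde\Gamma-\Gamma\|_{\max}\le\ell$. Hence $0\le U(w)-w^T\Gamma w\le2\ell\|w\|_1^2$. On $B$ we have $\|w\|_1^2\le\eta Kw^T\Gamma w$, which proves (7).

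In version (b), $\Omega e_k$ is feasible for the program defining $\omega_k$. Put $y=\omega_k-\Omega e_k$. At most $s$ entries of $\Omega e_k$ exceed $\ell$ in absolute value, and the others have $\ell_1$ norm at most $s\ell$. Minimality and feasibility give
$$\|y\|_1\le2\sqrt s\|y\|+2s\ell,\qquad\|y\|^2\le Ky^T\Gamma y\le K\ell(2\|y\|_1+\|y\|_1^2).$$
Since $s\ell\to0$, it follows that $\|y\|_1\le Cs\ell$. The symmetric matrix $\hat\Omega-\Omega$ thus has column sum norm, and hence operator norm, at most $Cs\ell=o(\gamma)$. This proves (7).

*Step 3: the observed information.* The matrices
$$\mathcal I_B^{-1/2}(u_iu_i^T\otimes Q_{O_i\cap B})\mathcal I_B^{-1/2}$$
have mean $I$ and, by Lemma 5.1, norm at most $C\|u_i\|^2$. Delete those with $\|u_i\|^2>M$, where the constant $M$ is large enough that the mean remains at least $(1-x)I$. The matrix Chernoff inequality gives
$$\sum_{i>n_0}u_iu_i^T\otimes Q_{O_i\cap B}\succeq(1-x)^2(n-n_0)\mathcal I_B ,$$
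simultaneously for the sets $B$ of all $j$, except with probability $2d^2e^{-cn}$ for some $c>0$.

The generalized least squares weights on $B$, computed with the true $\Gamma$, are feasible in step 3 of the rule. Their variance is the $b_j$ entry of the inverse of the left side. By (7), outside an event of probability $d^{-2}$,
$$\max_j\,n\hat\sigma_j^2/V_j\le\frac{(1+x)^2}{(1-x)^2(1-n_0/n)} .$$
The right side is arbitrarily close to one for small $x$ and large $n$.

*Step 4: error probabilities.* Condition on the first $n_0$ rows and all $(Y_i,O_i)$. The weights are then fixed, and $\hat b_j$ is exactly normal with mean $b_j$. On (6), its variance is at most $\hat\sigma_j^2$.

If $b_j=0$, the probability of retaining $j$ is at most $\alpha/\sqrt{\pi L}+d^{-2}\le\alpha$ for large $n$. If $|b_j|\ge(1+\varepsilon)\tau_j$ and $x$ is small, the normal tail bound shows that the conditional probability of losing $j$ is at most $\alpha^{\varepsilon^2/2}$ on the event of Step 3. A union bound completes the proof. ∎

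### Proof of Theorem 2.4

*Proof* Throughout, $\pi_k\equiv p$ for all $k$.

*Step 1: a tree.* Take a tree of fixed depth $h$ with root $1$, in which every internal node has $r\to\infty$ children. Let $Z_1\sim N(0,1)$. A node at level $t$ equals $a_t/\sqrt r$ times its parent plus independent standard normal noise, where $a_t>0$ is fixed. All other coordinates are independent standard normal.

The precision matrix $\Omega_T$ has at most $r+2$ nonzero entries per row. Its eigenvalues tend to one as the $a_t$ tend to zero, uniformly in $r$. Let $m=r^h$, and let $v$ equal $m^{-1/2}$ on the leaves and zero elsewhere. Put $F=v^TZ$. Its variance under this model is $\sigma^2=1+a_h^2+\dots+(a_h\cdots a_1)^2$.

For a node $k$, let $q_k$ be the precision that its observed strict descendants contribute to $Z_k$. Let $F_k$ be the sum of the leaves in its subtree divided by the square root of their number. Let $c_k$ be the coefficient of $Z_k$ in the conditional mean of $F_k$ given $Z_k$ and those observed descendants. At a leaf, $q_k=0$ and $c_k=1$. Otherwise, summing over the children $l$ at level $t$,
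$$q_k=\frac{a_t^2}r\sum_l\Big(1\{l\in O\}+1\{l\notin O\}\frac{q_l}{1+q_l}\Big),\qquad c_k=\frac{a_t}r\sum_l1\{l\notin O\}\frac{c_l}{1+q_l}.\tag{8}$$
The terms in each sum are independent, identically distributed and bounded. By induction from the leaves, $q_1$ and $c_1$ converge in probability to positive constants. The same is therefore true of
$$D_T=\operatorname{Var}(Z_1\mid Z_{O\setminus\{1\}})=(1+q_1)^{-1},\qquad\chi=\operatorname{Cov}(Z_1,F\mid Z_{O\setminus\{1\}})=c_1D_T .$$
Also put $G=\operatorname{Var}(F\mid Z_{O\setminus\{1\}})\le\sigma^2$.

*Step 2: a hidden layer.* Select $m$ disjoint groups of $N=\lfloor d/(2m)\rfloor$ coordinates outside the tree. Choose $J_l$ uniformly from group $l$, independently, and put $g=m^{-1/2}\sum_le_{J_l}$. For $a>0$ and $\zeta\in\{0,a^2\}$, define
$$\Gamma_g^{-1}=\Omega_T+\zeta vv^T-a(gv^T+vg^T),\qquad\Gamma_0^{-1}=\Omega_T+(\zeta-a^2)vv^T .$$
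The two models give the tree the same distribution. Given the tree, the remaining coordinates have identity covariance, with mean $aFg$ under $\Gamma_g$ and mean zero under $\Gamma_0$.

Let $\hat p=\sum_{k\in O}g_k^2$, which tends to $p$ in probability. By the Sherman–Morrison formula, the conditional variance of $Z_1$ given $Z_{O\setminus\{1\}}$ is
$$D_T-\frac{x\chi^2}{1+xG},$$
with $x=\zeta-a^2$ under $\Gamma_0$ and $x=\zeta-a^2+a^2\hat p$ under $\Gamma_g$.

If $\zeta=a^2$, the first variance is $D_T$, and the second is at most $D_T-a^2\hat p\chi^2/(1+a^2\sigma^2)$. If $\zeta=0$ and $a^2\sigma^2\le p/2$, the first is at least $D_T+a^2\chi^2$, and the second is at most $D_T+a^2\chi^2(1-\hat p)/(1-p/2)$.

In either case the two bounds converge to distinct constants. Lemma 5.3 and bounded convergence give a constant $c'>0$ such that, for large $r$,
$$V_1(\Gamma_0)\ge(1+c')V_1(\Gamma_g).\tag{9}$$
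By symmetry, the right side does not depend on $g$.

*Step 3: part (a).* Take $h=2$, $\zeta=a^2$ and $r=\lceil3a\sigma/\lambda\rceil$. Then $m\le n$ for large $n$. For both matrices, the sum in C4 is at most
$$r+2+(a+a^2)/\lambda\le(3a\sigma+a+a^2)/\lambda+3 .\tag{10}$$
Since $\liminf s\lambda>0$, sufficiently small constants $a_1,a_2,a$ place both in the class.

Condition on the tree variables in all $n$ rows. With probability tending to one, $\sum_iF_i^2\le2\sigma^2n$, so that $a^2\sum_iF_i^2/m\le(\log d)/4$. Let $g'$ be an independent copy of $g$. The chi-square divergence of the mixture over $g$ from the law under $\Gamma_0$ is
$$E\exp\Big(a^2g^Tg'\sum_iF_i^2\Big)-1\le(1+d^{1/4}/N)^m-1\le\exp(4n^2d^{-3/4})-1\to0 .$$
The two laws of $(Z_1,\dots,Z_n)$, the $n$ rows of $Z$, are thus at total variation distance $o(1)$. The same holds for the observed data at any common $(\mu,b)$.

The rule has level $\alpha$ at $\Gamma_0$. Theorem 2.1 supplies $(\mu,b)$ with $b_1=(1-\varepsilon)\tau_1(\Gamma_0)$ for which covariate 1 is retained with probability $o(1)$ under $\Gamma_0$. The same then holds under the mixture, and so under some $\Gamma_g$. By (9), a small $\varepsilon$ gives $b_1\ge(1+c)\tau_1(\Gamma_g)$.

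*Step 4: part (b).* Repeat Step 3 with $a_1=a=p^{-1/2}$ and $a_2=1$. Both precision matrices have the form $(I-A)^T(I-A)$, with $\|A\|\le p^{-1/2}$ and $A^4=0$. Their eigenvalues therefore lie in $[p^3/16,\,4/p]$. Since $\sigma^2\le3/p$, the bound (10) is at most $8/(p\lambda)$ for large $n$.

By (8), the limit of $q_1$ is at most 2. Lemma 5.3 gives $V_1(\Gamma_0)\ge1/(3p)$ for large $n$.

Under $\Gamma_g$, the observed statistic $\sum_{k\in O}g_kZ_k/(a\hat p)$ equals $Z_1/\sqrt p$ plus independent normal noise of variance $2+p/\hat p$. The conditional variance of $Z_1$ is thus at most $3p/(1+3p)+o_P(1)$. Lemma 5.3 gives $V_1(\Gamma_g)\le4$ for large $n$. Take $(1-\varepsilon)^2=3/4$.

*Step 5: an exactly sparse hidden layer.* For part (c), take $h=3$ and $\zeta=0$. Let $r=\lfloor c_0(n/\log n)^{1/2}\rfloor$, with $c_0\in(0,1)$ small enough that $2r+2\le s$. Choose $a_1,a_2,a_3\le1$ and $a\le1/4$ small enough that all covariances below have eigenvalues in $[1/K,K]$, that $a^2\sigma^2\le p/2$, and that
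$$z:=16a^2n/r^2\le(\log n)/4 .$$

Divide the leaves into $r$ classes of size $r^2$. Let $x_1,\dots,x_m$ be independent vectors. Each equals $a/r$ at one uniformly and independently chosen leaf from each class, and is zero elsewhere. Put
$$W=\sum_le_{J_l}x_l^T,\qquad\Gamma_{x,J}^{-1}=\Omega_T-W-W^T,\qquad\Gamma_x^{-1}=\Omega_T-W^TW .$$
If some leaf is used more than $2r$ times, define all models to be standard normal instead.

Let $\mathcal E$ be the event that no leaf is used more than $2r$ times and $\|W-agv^T\|\le r^{-1/4}$. Each leaf count is binomial with mean $r$. Also $E(W\mid J)=agv^T$, and the matrix Bernstein inequality applies with $R=a/\sqrt r$ and $\nu=a^2/r$. Hence $P(\mathcal E^c)$ is smaller than every power of $1/n$.

On $\mathcal E$, the matrix $\Gamma_{x,J}$ belongs to the exactly sparse class. Moreover, $\Gamma_{x,J}$ and $\Gamma_x$ are within factors $1+o(1)$ of $\Gamma_g$ and $\Gamma_0$, respectively.

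*Step 6: the layer cannot be detected.* Define $\mathbb H_l$ to be the following law of the $n$ rows of $Z$, averaged over $x$ and $J$. The tree has its distribution under $\Gamma_x$. For $t\le l$, coordinate $J_t$ equals $x_t^TZ$ plus standard normal noise. All other coordinates are pure noise. Thus $\mathbb H_m$ is the mixture of the $\Gamma_{x,J}$, and $\mathbb H_0$ is the mixture of the $\Gamma_x$.

To compare $\mathbb H_l$ with $\mathbb H_{l-1}$, condition on $(x_t,J_t)$ for $t\ne l$. Except with probability $me^{-r/3}$, these use every leaf fewer than $2r$ times, so every value of $x_l$ is allowed. Groups other than $l$ have the same law given the tree under both distributions, and can be dropped.

As a reference measure, let group $l$ be pure noise, and let the tree have covariance $\Sigma=(\Omega_T-\sum_{t\ne l}x_tx_t^T)^{-1}$, restricted to the tree coordinates. Given $J_l=J$, the density of $\mathbb H_l$ relative to this measure is
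$$R_J=E_x\Big[(1-x^T\Sigma x)^{n/2}\exp\Big(\sum_iZ_{iJ}\,x^TZ_i\Big)\Big],$$
where $x$ now denotes $x_l$. Given the tree, the $N$ variables $R_J$ are independent and identically distributed under the reference measure. Their average is the density of $\mathbb H_l$, and their conditional mean is the density of $\mathbb H_{l-1}$. The total variation distance is therefore at most $(ER_J^2/N)^{1/2}/2$.

The leaf block of $\Omega_T^{-1}$ is nonnegative, with row sums $\sigma^2\le4$. The row sums of $\sum_{t\ne l}x_tx_t^T$ are at most $2a^2$. A Neumann series shows that the leaf block of $\Sigma$ has absolute row sums at most 8. Consequently, the restriction $y$ of $\Sigma x$ to the leaves satisfies
$$\|y\|_\infty\le8a/r,\qquad\|y\|_1\le8a .$$

Let $x'$ be an independent copy of $x$. Write $\beta=x^T\Sigma x$ and $\beta'=x'^T\Sigma x'$, both of which are at most $8a^2/r$. Gaussian integration gives, for large $r$,
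$$ER_J^2=E\left[\frac{(1-\beta)(1-\beta')}{1-(x+x')^T\Sigma(x+x')}\right]^{n/2}\le E\exp(n\beta\beta'+2n|y^Tx'|).$$
Here $n\beta\beta'\le z$. Given $x$, the quantity $2n|y^Tx'|$ is bounded by a sum of $r$ independent terms in $[0,z]$, one for each class. Their total mean is at most $2n(a/r)\|y\|_1/r^2\le z/r$. Using $e^t\le1+te^z$ on $[0,z]$, we obtain
$$ER_J^2\le\exp(z+ze^z/r)\le2n^{1/4}.$$
Sum over $l$, and use $m\le n^{3/2}$ and $N\ge d/(4m)$. This yields
$$\mathrm{TV}(\mathbb H_m,\mathbb H_0)\le2n^{19/8}d^{-1/2}+m^2e^{-r/3}=o(n^{-k}).$$

*Step 7: part (c).* At $\mu=b=0$, the rule retains covariate 1 with probability at most $\alpha+P(\mathcal E^c)$ under $\mathbb H_m$. The probability under $\mathbb H_0$ is therefore at most $2\alpha$ for large $n$.

Choose $\theta$ as in Theorem 2.1 for $\Gamma_0$. Apply (2) to each $\Gamma_x$ with $x$ in $\mathcal E$, and average. At $\theta$, the retention probability is $o(1)$ under $\mathbb H_0$, hence under $\mathbb H_m$, and hence under some $\Gamma_{x,J}$ with $(x,J)$ in $\mathcal E$. Since $V_1(\Gamma_{x,J})=(1+o(1))V_1(\Gamma_g)$, inequality (9) completes the proof. ∎

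### Proof of Proposition 2.5

*Proof* Use the tree above with $r=s-2$ and a small common value $a_t=a$. Put
$$\psi(q)=a^2\{p+(1-p)q/(1+q)\},$$
which is concave and strictly increasing. Let $\psi_{h-1}$ be its $(h-1)$-fold iterate. By (8) and Lemma 5.3,
$$V_1\to1+\frac{1-p}{p\{1+\psi_{h-1}(a^2p)\}} .$$

A set with $|B|\le r^h/2$ contains at most half of the leaves. Adding all internal nodes to it can only decrease $V_1(B)$. Now use (8) with the leaves outside $B$ treated as unobserved. The average of $Eq_k$ over level $h-1$ is at most $a^2p/2$. Applying Jensen's inequality at each remaining level gives
$$E(1/D)\le1+\psi_{h-1}(a^2p/2).$$
The lower bound in Lemma 5.3 therefore exceeds the limit of $V_1$ by a positive constant. ∎
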